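\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PAR}{\mathrm{PAR}}
\newcommand{\MVP}{\mathrm{MVP}}
\newcommand{\pre}{\mathrm{prec}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tX}{\widetilde X}

\title{How Much Can Better Prediction Be Worth?\\ Sharp Bounds Without an Outcome Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who allocates a scarce good can pay for better data or pay to serve more people. The prediction-access ratio compares the two options, but the published formulas for it assume a Gaussian linear or probit model. We prove sharp bounds that hold for every outcome function, in every dimension.

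Suppose benefits lie in $[0,1]$, and that either records go stale under reversible Markov dynamics or log-concave features are measured with Gaussian error. Then the elasticity of welfare with respect to data quality is at most $\sqrt{\log(1/\text{precision})\log(1/\text{recall})}$. A finer inequality identifies the exact worst case when resources are scarce, and probit models attain it in the limit. For the collection of additional independent features, the sharp bound is the sum of the two logarithms, and a version of it survives weak dependence. Consequently, at a fixed base rate and level of access $\alpha$, the smallest possible prediction-access ratio has order $1/(\alpha\sqrt{\log(1/\alpha)})$ for fresher or cleaner data, and order $1/(\alpha\log(1/\alpha))$ for more features.
\end{abstract}

\section{Introduction}

Agencies that provide cash transfers, job training or tutoring rarely have enough for everyone. They rank people by predicted benefit and serve those at the top. The ranking is imperfect because the records behind it are old, mismeasured or incomplete. Money spent on repairing those records could have been spent on serving more people.

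Perdomo \cite{Per24} summarized this tradeoff in one number, the prediction-access ratio, and computed it in Gaussian linear and probit models. When a small fraction $\alpha$ of the population is served, the ratio has order $1/\alpha$ or more. He asked for a theory covering broader populations. Subsequent work on the ratio has kept the Gaussian model \cite{FKP25} or turned to empirical evaluation of individual programs \cite{FAKP26}.

The obstacle is the denominator. The value of extra access is the expected benefit to the first person turned away, which the planner can estimate. The value of better prediction depends on data that nobody has collected. If benefits are a complicated function of many features, a system might sit just short of a sudden transition, where slightly better data would transform it. This raises the question:
\begin{center}
\emph{Does the performance of the current system limit the value of the data it lacks?}
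\end{center}
We show that it does, and we determine the limit. Our assumptions concern the features and the way in which they are imperfectly recorded. We assume nothing about how benefits depend on them.

\subsection{Overview of Framework \& Contributions}

Each unit has a welfare improvement $w$, with $\E w^2<\infty$, and a record $Y_t$. The parameter $t>0$ measures how poor the record is. We study three policy levers:
\begin{itemize}
\item \emph{Fresher data.} The unit's state follows a reversible Markov process, and $t$ is the age of the record.
\item \emph{Cleaner data.} The features have a log-concave joint density, and $t$ is the variance of Gaussian measurement error.
\item \emph{More features.} A random fraction $e^{-t}$ of the features has been collected.
\end{itemize}
At a level of access $\alpha\in(0,1)$, the planner achieves
\begin{equation}\label{eq:V}
V(\alpha,t)=\max\big\{\E[w\,\pi(Y_t)]\;:\;0\le\pi\le1,\ \E[\pi(Y_t)]=\alpha\big\}.
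\end{equation}
An optimal policy treats the units whose score $M_t=\E[w\mid Y_t]$ exceeds the cutoff $\tau=\inf\{u:\Pr[M_t>u]\le\alpha\}$, and breaks ties at random. The cutoff is the right derivative of $V$ in $\alpha$. When $\tau\ge0$, relaxing the constraint to $\E\pi\le\alpha$ changes nothing.

\paragraph{The Prediction-Access Ratio.} Since $t$ has no natural unit, we consider proportional changes in it. The marginal value of prediction and the prediction-access ratio are
\[
\MVP=t\,\Big|\frac{\partial V}{\partial t}\Big|,\qquad \PAR=\frac{\tau}{\MVP}.
\]
Thus $\MVP/V$ is the percentage change in welfare per one percent change in $t$. For $w\in[0,1]$ with base rate $b=\E w\in(0,1)$, let
\[
\pre=V/\alpha,\qquad \rec=V/b .
\]
For binary $w$ these are the usual precision and recall.

\begin{theorem}[Informal]
For fresher or cleaner data and any outcome $w\in[0,1]$,
\[
\frac{\MVP}{V}\le\sqrt{\log\frac1\pre\,\log\frac1\rec},
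\]
and the constant $1$ is optimal.
\end{theorem}

The right side uses two numbers that targeting programs routinely report. The inequality also integrates to a bound on large improvements. For example, if precision and recall are both $0.3$, then halving the age of the records, or the variance of the error, cannot raise them above $0.55$.

Our second result finds the populations for which prediction is worth the most. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\phi\circ\Phi^{-1}$. We measure scarcity by $\Lambda=\log\frac{I(b)}{\alpha I(\pre)}$, an analogue of $\log\frac1\rec=\log\frac{b}{\alpha\,\pre}$.

\begin{theorem}[Informal]
Fix the precision and let $\Lambda\to\infty$. The largest marginal value of fresher or cleaner data, over all populations, is
\[
(1+o(1))\,\alpha\,I(\pre)\sqrt{\Lambda/2},
\]
and probit models attain it.
\end{theorem}

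The probit model was chosen in \cite{Per24} partly for ease of analysis. It turns out to be the extreme case, even among populations with no Gaussian structure. Collecting features obeys a different law.

\begin{theorem}[Informal]
For independent features and any outcome $w\in[0,1]$,
\[
\frac{\MVP}{V}\le\log\frac1\pre+\log\frac1\rec,
\]
and the constant $1$ is optimal. For weakly dependent features, $\MVP=O(\alpha\log(1/\alpha))$.
\end{theorem}

Theorem \ref{thm:real} gives a sharp bound for unbounded outcomes as well.

\subsection{Implications \& Limitations}

The $1/\alpha$ law of \cite{Per24} holds for every bounded outcome function up to a logarithmic factor, and we find that factor for each lever (Corollaries \ref{cor:par} and \ref{cor:features}). Since $0\le V\le\alpha$, the total gain from prediction is obviously at most $\alpha$. What our theorems add is that this gain cannot be concentrated in a narrow range of $t$. A local comparison of policy levers needs exactly this.

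\paragraph{A Test for Overspending.} Suppose access costs $c_1\alpha$ and fresher or cleaner data cost $c_2/t$, as they do when $1/t$ counts repeated measurements. At an interior optimum of the budget problem where $V$ is differentiable, the first-order conditions give
\[
\frac{\text{Spending on Data}}{\text{Spending on Access}}=\frac{\MVP}{\alpha\tau}\le\frac{\pre}{\tau}\sqrt{\log\frac1\pre\,\log\frac1\rec}.
\]
A program whose spending ratio exceeds the right side gains by moving money to access. It can establish this without collecting better data first.

\paragraph{What the Bounds Do Not Say.} They are upper bounds, so they cannot show that better data are worth buying. Like \cite{Per24}, we take training samples to be plentiful. For feature collection we average over the set of features already held. Some averaging is necessary: if $w$ is the parity of $d$ fair bits, the last bit carries all of the value.

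\paragraph{Why Some Structure Is Needed.} Take $\alpha=b=1/2$. Let $\xi_s$ be a fair bit that is resampled at rate $n$, let the state at time $s$ be the path of $\xi$ on $[s-1,s]$, and let $w=\xi_{-1}$. This process is Markov but not reversible. Observing the state at time $-t$ gives $V=(1+e^{-n(t-1)})/4$ for $t>1$, so $\MVP$ can be arbitrarily large. Similarly, let the features be $d$ shares of a secret bit $w$, of which any $d/2$ reveal it and fewer reveal nothing \cite{Sha79}. Then $\MVP$ has order $\sqrt d$ at $e^{-t}=1/2$. Reversibility is a real restriction in applications, since it excludes systematic trends such as aging.

\section{Motivating Applications and Related Work}

\paragraph{Economics and Computer Science.} Fischer-Abaigar, Kern and Perdomo \cite{FKP25} compute the prediction-access ratio for identifying the worst-off in a bivariate normal model. Their objective is recall, and Section \ref{sec:bounded} applies to it with $w$ the indicator of being worst-off. Fischer-Abaigar et al.\ \cite{FAKP26} compute welfare surfaces from data and stress that the conclusions depend on context. Our results bound how far such surfaces can vary. Cortes-Gomez et al.\ \cite{CDPW26} find a distribution-free budget split for a different lever, the number of units screened individually. Other work compares individual with aggregate targeting \cite{SAH24}, allocation with estimation \cite{CH26}, and better measurement with larger samples \cite{Opo26}. The decay of poverty targeting as survey data age is documented in \cite{AOB23} and motivates our first lever.

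\paragraph{Probability and Physics.} Three lines of work are close to our results on stale data. Sa\u{g}lam \cite{Sag18} proved that $\langle v,S^ku\rangle^{1/k}$ is nondecreasing along $k$ of fixed parity, for a nonnegative symmetric matrix $S$ and nonnegative unit vectors $u,v$. In continuous time this gives a one-sided form of Theorem \ref{thm:pr} with the arithmetic mean in place of the geometric mean. The two agree when $\alpha=b$, but under scarcity they differ by a factor of order $\sqrt{\log(1/\rec)}$. The thermodynamic uncertainty relation of Koyuk and Seifert \cite[eq.~(16)]{KS20} gives the stale-data case of Theorem \ref{thm:real} for finite chains and overdamped diffusions, with total variance in place of residual variance. We regard that case as essentially known. Finally, \cite{BCGL20,CT21} bound the conserved energy of a Schr\"odinger bridge by entropic costs, under curvature assumptions. We use the same conserved quantity and need no curvature assumption for stale data.

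Borell's theorem \cite{Bor85} says that half-spaces maximize the \emph{level} of $V$ among Gaussian populations. Theorem \ref{thm:probit} concerns its \emph{slope}, in a much larger class. To our knowledge, Theorems \ref{thm:pr}, \ref{thm:probit} and \ref{thm:features}, and the noisy-data case of Theorem \ref{thm:real}, are new.

Our proofs use the Bellman function method for semigroups (see \cite{CD17}), with the two arguments flowing in opposite time directions. We use the identity $II''=-1$ as in \cite{BL96} and the heat-flow transport map of \cite{KM12}. The covariance identity \eqref{eq:cov} is of a kind familiar from stochastic localization \cite{Eld13}. Our measure of dependence is a total variation form of spectral independence \cite{ALO20}.

\section{Stale or Noisy Data \& Real Valued Outcomes}

\subsection{Model Definition and Technical Preliminaries}

\begin{definition}[Stale Data]\label{def:stale}
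The state $(X_s)_{s\in\R}$ is a stationary Markov process with marginal law $\nu$. Its transition operators $P_s$ form a strongly continuous semigroup of self-adjoint operators on $L^2(\nu)$. The outcome $w$ is a function of $X_0$, and the record $Y_t$ is a fixed function of the history $(X_{-t-r})_{r\ge0}$. Each of the two functions may also use its own independent randomness.
\end{definition}

The state may be partly hidden and may include traits that never change. Examples include birth-death chains, Langevin diffusions, and Glauber dynamics for any joint law of finitely many features.

\begin{definition}[Noisy Data]\label{def:noisy}
The feature vector $X\in\R^d$ has a log-concave density, and $w$ has any joint law with $X$. The record is $Y_t=X+\sqrt t\,Z$, where $Z\sim\mathcal N(0,\Id)$ is independent of $(X,w)$.
\end{definition}

The features may be correlated, and a linear change of variables handles any nonsingular error covariance.

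Both definitions contain the models of \cite{Per24}. There, $w$ is a linear or threshold function of a standard normal index, and the planner sees a jointly normal score with correlation $\gamma$. This is Definition \ref{def:stale} for the Ornstein--Uhlenbeck process with $\gamma=e^{-t}$, and Definition \ref{def:noisy} with $\gamma=(1+t)^{-1/2}$. Our ratio is the local ratio of \cite{Per24} divided by $t|\gamma'(t)|$.

\paragraph{Technical Preliminaries.} Let $(X,\tX)$ denote $(X_0,X_{-t})$ for stale data and $(X,Y_t)$ for noisy data. Given a policy $\pi$, put
\begin{equation}\label{eq:fg}
f(X)=\E[w\mid X],\qquad g(\tX)=\E[\pi(Y_t)\mid\tX].
\end{equation}
For any $f,g$ write $Kf(\tX)=\E[f(X)\mid\tX]$ and $K^*g(X)=\E[g(\tX)\mid X]$. The value of $\pi$ is $\E[g\,Kf]=\E[f\,K^*g]$. Let $\eta(u)=u\log(1/u)$, which is concave and nonnegative on $[0,1]$.

\begin{lemma}\label{lem:deriv}
In both models, $V(\alpha,\cdot)$ is locally Lipschitz on $(0,\infty)$. For each $t$ there is a bilinear form $\cD$, with $|\cD(f,g)|\le c\|f\|_2\|g\|_3$ for some finite $c$, such that the following holds. If $V(\alpha,\cdot)$ is differentiable at $t$, and \eqref{eq:fg} is formed from an optimal policy, then $\partial_tV=-\cD(f,g)$.
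\end{lemma}

All statements about $\MVP$ refer to points of differentiability, which include almost every $t$. The constant $c$ is used only to take limits. The next lemma is the source of all three of our bounds for these models. Subscripts on $B$ denote partial derivatives.

\begin{lemma}[Saddle Inequality]\label{lem:saddle}
Let $B$ be continuous on a compact rectangle $Q_1\times Q_2$ and $C^2$ in its interior, where
\[
B_{11}\le0\le B_{22}\qquad\text{and}\qquad-4B_{11}B_{22}\ge1 .
\]
In both models, for all $f$ with values in $Q_1$ and $g$ with values in $Q_2$,
\[
t\,|\cD(f,g)|\le\E\,B(Kf,g)-\E\,B(f,K^*g).
\]
\end{lemma}

\begin{proof}[Proof Sketch]
At an intermediate level $s\in[0,t]$, let $F_s$ predict the outcome and let $G_s$ predict the planner's decision. The right side is the total change in $\E B(F_s,G_s)$. Since $F_s$ and $G_s$ evolve in opposite directions, the mixed derivative $B_{12}$ cancels. What remains dominates the product of their increments. For stale data, that product controls $\cD(f,g)$ at every $s$. For noisy data it does so on average over $s$, because log-concavity bounds the posterior covariance. Both lemmas are proved in Appendix \ref{app:lemmas}.
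\end{proof}

\subsection{The Prediction-Access Ratio for Real Valued Outcomes}

\begin{theorem}[Real Valued Outcomes]\label{thm:real}
Assume stale or noisy data. Let $\pi$ be optimal, and let $\sigma^2=\E[\pi(Y_t)(w-M_t)^2]/\alpha$ be the mean squared error among treated units. Then
\[
\MVP\le\alpha\,\sigma\sqrt{\tfrac12\log(1/\alpha)} .
\]
The constant cannot be lowered in either model.
\end{theorem}

\begin{proof}
For $\lambda>0$ take $B(u,v)=-\lambda u^2v-\eta(v)/(8\lambda)$, so that $B_{11}=-2\lambda v$ and $B_{22}=1/(8\lambda v)$. For bounded $f$, and then by truncation for $f\in L^2$, Lemma \ref{lem:saddle} gives
\[
t|\cD(f,g)|\le\lambda\,\E\big[g\cdot(K(f^2)-(Kf)^2)\big]+\frac{\E\,\eta(K^*g)-\E\,\eta(g)}{8\lambda}.
\]
Given $(\tX,Y_t)$, the score $M_t$ is constant and $w$ has variance at least $K(f^2)-(Kf)^2$. So the first expectation is at most $\alpha\sigma^2$. By Jensen's inequality, the numerator of the second term is at most $\eta(\alpha)=\alpha\log(1/\alpha)$. Minimizing over $\lambda$ proves the bound. Sharpness is shown in Appendix \ref{app:sharpreal}.
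\end{proof}

\paragraph{Discussion.} Suppose $w$ has variance $1$ and the score explains a fraction $\gamma^2$ of it. If $\sigma\lesssim1$ and the cutoff has the size that a Gaussian score would give, $\tau\gtrsim\gamma\sqrt{\log(1/\alpha)}$, then $\PAR\gtrsim\gamma/\alpha$. So the conclusion of \cite{Per24} for linear regression follows from two quantities that can be measured on the deployed system. The linear model is itself close to extremal. With $\gamma=e^{-t}$ and $\alpha\to0$ it reaches a fraction $2t\gamma/\sqrt{1-\gamma^2}$ of the bound, which is about $80\%$ at $\gamma^2=0.2$.

\section{Stale or Noisy Data \& Discrete Outcomes}\label{sec:bounded}

\subsection{Model Definition and Technical Preliminaries}

We keep Definitions \ref{def:stale} and \ref{def:noisy} and assume $w\in[0,1]$, which includes binary outcomes. Random assignment achieves $\alpha b$, so precision and recall lie in $(0,1]$. Since $\Pr[M_t>\tau]\le\alpha$, we have $b\le\alpha+\tau$. Hence
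\begin{equation}\label{eq:tau}
\tau\ge b/2\qquad\text{whenever }\alpha\le b/2 .
\end{equation}
The function $I$ is concave on $[0,1]$, vanishes at the endpoints, and satisfies $II''=-1$. Averaging over treated and untreated units, concavity gives $I(b)\ge\alpha I(\pre)$. So $\Lambda\ge0$.

\subsection{The Prediction-Access Ratio for Discrete Outcomes}

\begin{theorem}[Precision-Recall Law]\label{thm:pr}
For stale or noisy data and $w\in[0,1]$,
\[
\MVP\le V\sqrt{\log\frac1\pre\,\log\frac1\rec}.
\]
Moreover, for each fixed $\alpha$,
\begin{equation}\label{eq:global}
t\longmapsto\frac{\sqrt{\log(1/\pre)}+\sqrt{\log(1/\rec)}}{\sqrt t}\quad\text{is nonincreasing on }(0,\infty).
\end{equation}
The constant in the first inequality cannot be lowered in either model.
\end{theorem}

\begin{proof}
Write $\ell_1=\log(1/\pre)$ and $\ell_2=\log(1/\rec)$. Take $B(u,v)=v\eta(u)/(4\lambda)-\lambda u\eta(v)$ on $[0,1]^2$, so that $B_{11}=-v/(4\lambda u)$ and $B_{22}=\lambda u/v$. Apply Lemma \ref{lem:saddle} and drop the two nonpositive terms. Jensen's inequality with weights $g/\alpha$ and $f/b$ then gives
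\[
\MVP\le\frac{\E[g\,\eta(Kf)]}{4\lambda}+\lambda\,\E[f\,\eta(K^*g)]
\le\frac{\alpha\,\eta(V/\alpha)}{4\lambda}+\lambda b\,\eta(V/b)
=V\Big(\frac{\ell_1}{4\lambda}+\lambda\ell_2\Big).
\]
The infimum over $\lambda>0$ is $V\sqrt{\ell_1\ell_2}$.

For \eqref{eq:global}, let $N_\epsilon(t)=\sqrt{\ell_1+\epsilon}+\sqrt{\ell_2+\epsilon}$, which is locally Lipschitz. Both $\ell_1$ and $\ell_2$ have derivative $-\partial_tV/V$. So almost everywhere,
\[
t|N_\epsilon'|=\frac{\MVP}{V}\cdot\frac{N_\epsilon}{2\sqrt{(\ell_1+\epsilon)(\ell_2+\epsilon)}}\le\frac{N_\epsilon}2 .
\]
Thus $N_\epsilon(t)/\sqrt t$ is nonincreasing, and we let $\epsilon\to0$. Sharpness is shown in Appendix \ref{app:sharpprobit}.
\end{proof}

\begin{theorem}[Probit Is the Worst Case]\label{thm:probit}
For stale or noisy data, $w\in[0,1]$ and $\pre<1$,
\[
\MVP\le\alpha\,I(\pre)\Big(\sqrt{\Lambda/2}+\frac32\Big),\qquad\Lambda=\log\frac{I(b)}{\alpha I(\pre)} .
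\]
Conversely, in the probit model fix $t$ and let $\alpha\to0$, choosing the base rate to hold the precision at any given value in $(0,1)$. Then $\Lambda\to\infty$, and the ratio of the left side to the right side tends to
\[
\theta(t)=\frac{t}{\sinh t}\quad\text{(stale data)},\qquad\theta(t)=\frac1{\sqrt{1+t}}\quad\text{(noisy data)}.
\]
In both cases $\theta(t)\to1$ as $t\to0$.
\end{theorem}

\begin{proof}
Put $\epsilon=e^{-\Lambda}\le1$, and let $h$ solve
\[
h''=\frac1{4h},\qquad h(0)=\epsilon,\qquad h'(0)=0 .
\]
The solution is convex and at least $\epsilon$, so it exists on all of $[0,1]$. Multiplying by $h'$ and integrating gives $2(h')^2=\log(h/\epsilon)$. Let $a=h'(1)$. By convexity, $h(v)\le\epsilon+av$ on $[0,1]$. Therefore $2a^2\le\Lambda+\log(1+a)\le\Lambda+a$, which implies $a\le\sqrt{\Lambda/2}+1/2$.

Take $B(u,v)=I(u)h(v)\ge0$. Then $B_{11}=-h/I$ and $B_{22}=I/(4h)$, so Lemma \ref{lem:saddle} applies. With Jensen's inequality it gives
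\[
\MVP\le\E[I(Kf)h(g)]\le\epsilon\,\E[I(Kf)]+a\,\E[g\,I(Kf)]\le\epsilon I(b)+a\,\alpha I(\pre).
\]
The right side equals $(1+a)\alpha I(\pre)$. The converse is proved in Appendix \ref{app:sharpprobit}.
\end{proof}

\begin{corollary}\label{cor:par}
For stale or noisy data, $w\in[0,1]$ and $\alpha\le b/2$,
\[
\PAR\ge\frac{b}{2\alpha\sqrt{\log(b/\alpha)}} .
\]
For fixed $b$, in either model, the infimum of $\PAR$ over populations is $\Theta\big(1/(\alpha\sqrt{\log(1/\alpha)})\big)$ as $\alpha\to0$.
\end{corollary}

\begin{proof}
Let $m=\log(b/\alpha)\ge\log2$, so that $\ell_2=\ell_1+m$. Theorem \ref{thm:pr} gives
\[
\MVP\le\alpha e^{-\ell_1}\big(\ell_1+\sqrt{\ell_1m}\big)\le\alpha\big(1/e+\sqrt{m/(2e)}\big)\le\alpha\sqrt m .
\]
Combine this with \eqref{eq:tau}. The matching example is in Appendix \ref{app:sharpprobit}.
\end{proof}

\paragraph{Discussion.} Applied at each $\alpha$, \eqref{eq:global} turns today's precision-recall curve into a ceiling on the whole curve for better data, and a floor for worse data. For instance, when $\alpha=b$, dividing $t$ by $k\ge1$ raises the precision to at most $\pre^{1/k}$. This is asymptotically exact for a bit that is resampled from $\mathrm{Ber}(b)$ at unit rate, where $\pre=b+(1-b)e^{-t}\to e^{-t}$ as $b\to0$.

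In the same example, $\PAR$ is exactly proportional to $1/\alpha$ for $\alpha<b$. So the faster growth $\alpha^{-1/(1-\gamma^2)}$ found in \cite{Per24,FKP25} is not a general property of binary outcomes. It arises because, with the base rate fixed, probit precision tends to $1$ and little remains to be gained. When precision stays moderate, the probit model is about as favorable to prediction as any population can be. For stale data at $\gamma^2=0.2$, it already has $\theta\approx0.9$.

\paragraph{Misspecified Predictors.} For stale data, the value of any fixed rule $\pi$ has derivative $-\cD(f,g)$ in $t$. All three upper bounds therefore hold for that rule, with its own precision, recall and mean squared error, however it was fitted.

\section{Feature Collection}

\subsection{Model Definition and Technical Preliminaries}

\begin{definition}[Feature Collection]
A unit has a baseline record $X_0$ and features $X_1,\dots,X_d$ in standard Borel spaces, and $w\in[0,1]$ has any joint law with them. For $S\subseteq[d]$, let $V(\alpha,S)$ be the value \eqref{eq:V} of the record $(X_0,X_S)$. Let $S_p$ contain each index independently with probability $p=e^{-t}$, and put $V(\alpha,t)=\E\,V(\alpha,S_p)$.
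\end{definition}

The same set $S_p$ is collected for every unit. Precision, recall and $\tau$ are defined from the averaged value. Then $\tau$ is the average cutoff, so \eqref{eq:tau} still holds.

\begin{definition}[Dependence]
The dependence $\kappa$ is the least number such that, for every $S$ and $i\notin S$, almost surely,
\[
\sum_{j\notin S\cup\{i\}}d_{\mathrm{TV}}\big(\mathrm{Law}(X_j\mid X_0,X_S,X_i),\ \mathrm{Law}(X_j\mid X_0,X_S)\big)\le\kappa .
\]
\end{definition}

If, given $X_0$, the features form independent groups of size at most $k$, then $\kappa\le k-1$.

\subsection{The Prediction-Access Ratio for Feature Collection}

\begin{theorem}[Feature Collection]\label{thm:features}
If the features are independent given $X_0$, then
\[
\MVP\le V\Big(\log\frac1\pre+\log\frac1\rec\Big),
\]
and for every $p\in(0,1)$ the constant cannot be lowered. For features with dependence $\kappa$,
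\[
\MVP\le2(1+8\kappa)\,\alpha\log(4/\alpha).
\]
\end{theorem}

\begin{corollary}\label{cor:features}
Let $\alpha\le b/2$. If the features are independent given $X_0$, then
\[
\PAR\ge\frac{b}{2\alpha\log(eb/\alpha)} .
\]
For all such $\alpha,b$ and all $p\in(0,1)$, some population of this kind has
\[
\PAR\le\frac{b}{(1-b)\,p\,\alpha\log(b/\alpha)} .
\]
\end{corollary}

\begin{proof}[Proof Sketch]
We interpolate between a fraction $p$ of the features and all of them, tracking $\E[FG\log(G/F)]$. As before, $F$ predicts the outcome and $G$ predicts the decision. Under independence, the quantity that bounds $\partial_pV$ is conserved along the way. Under dependence it drifts, and the same entropy controls the drift. The full proofs are in Appendix \ref{app:features}.
\end{proof}

\paragraph{Discussion.} Differentiating in $p$ shows that
\[
\MVP=\frac{tp}{1-p}\,\E\sum_{i\notin S_p}\big(V(\alpha,S_p\cup\{i\})-V(\alpha,S_p)\big).
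\]
So the theorem bounds the \emph{sum} of the one-at-a-time gains from all missing features, however many there are. In particular, it bounds the expected gain of a planner who adds the best one.

Under scarcity, the worst case for features exceeds that for fresher or cleaner data by a factor of order $\sqrt{\log(1/\alpha)}$. In the extremal population, a small group of units is identified with certainty, and each new feature enlarges the group. Theorem \ref{thm:pr} rules this out for the other two levers, where the elasticity vanishes as precision tends to $1$ at fixed recall. We do not know whether the linear dependence on $\kappa$ is optimal.

\appendix

\section{Supporting Arguments for Stale and Noisy Data}\label{app:lemmas}

\subsection{Differentiating the Value Function: Proof of Lemma \ref{lem:deriv}}

In each model we extend a policy $\pi$ that is feasible at level $t$ to every level $s$. We write $J_\pi(s)$ for its value there.

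\paragraph{Stale Data.} Let $L$ be the generator of $P_s$. By stationarity, neither the feasibility of $\pi$ nor the function $g$ depends on the age of the record. By the Markov property, $J_\pi(s)=\langle g,P_sf\rangle_\nu$. By the spectral theorem, $J_\pi$ is $C^1$ on $(0,\infty)$ and $\|LP_sf\|_2\le\|f\|_2/(es)$. Set
\[
\cD(f,g)=-\langle g,LP_tf\rangle_\nu .
\]

\paragraph{Noisy Data.} Let $\rho_s$ be the density of $Y_s$, and put
\[
F_s(y)=\E[f(X)\mid Y_s=y],\qquad C_s(y)=\Cov(X\mid Y_s=y)/s .
\]
The posterior density of $X$ is a log-concave function times $e^{-|x|^2/(2s)}$. The Brascamp--Lieb inequality \cite{BL76} says that such a density has covariance at most $s\,\Id$. Together with differentiation under the integral, this gives
\begin{equation}\label{eq:post}
0\preceq C_s\preceq\Id,\qquad\nabla^2\log\rho_s=\frac{C_s-\Id}{s},\qquad\nabla F_s(y)=\frac{\Cov(f(X),X\mid Y_s=y)}{s}.
\end{equation}
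Both $\rho_s$ and $\rho_sF_s$ solve the heat equation $\partial_s=\frac12\Delta$. Hence
\begin{equation}\label{eq:pde}
\partial_sF_s=\tfrac12\Delta F_s+\nabla\log\rho_s\cdot\nabla F_s .
\end{equation}

The following bounds are uniform for $s$ in compact subsets of $(0,\infty)$. The posterior is log-concave with bounded covariance, so its centered moments of each order are bounded uniformly in $y$. A $k$th spatial derivative of $F_s$ is $s^{-k}$ times a joint posterior cumulant of $f(X)$ and $k$ coordinates of $X$. It is therefore at most a constant times $\E[f(X)^2\mid Y_s=y]^{1/2}$ in absolute value. By \eqref{eq:post}, $\nabla\log\rho_s$ is Lipschitz, and $Y_s$ has exponential tails. Put
\[
A_s=\Delta F_s+\nabla\log\rho_s\cdot\nabla F_s=\rho_s^{-1}\,\mathrm{div}(\rho_s\nabla F_s).
\]
H\"older's inequality gives $\|A_s(Y_s)\|_{3/2}\le c\|f\|_2$. So the form
\[
\cD(f,g)=-\tfrac12\,\E[g(Y_t)A_t(Y_t)]
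\]
satisfies the stated bound.

Let $T_s$ be the flow $\partial_sT_s=-\frac12\nabla\log\rho_s(T_s)$, with $T_t$ the identity. The vector field is Lipschitz and the heat equation is its continuity equation. So $T_s$ is a bijection that carries $\rho_t$ to $\rho_s$. The map $\pi\mapsto\pi\circ T_s^{-1}$ is then a bijection between the feasible policies at levels $t$ and $s$, and
\[
J_\pi(s)=\E[\pi(Y_t)F_s(T_sY_t)] .
\]
By \eqref{eq:pde}, $\frac d{ds}F_s(T_sy)=\frac12A_s(T_sy)$. This is continuous in $s$ and bounded in $L^{3/2}(\rho_t)$, so it is continuous in $L^1(\rho_t)$. Hence $J_\pi$ is $C^1$ and $J_\pi'(t)=-\cD(f,\pi)$.

\paragraph{Conclusion.} In both models $V(\alpha,s)=\sup_\pi J_\pi(s)$, and the $J_\pi$ are locally Lipschitz uniformly in $\pi$. So $V$ is locally Lipschitz. If $\pi$ is optimal at $t$, then $V-J_\pi$ has a minimum at $t$. Therefore $\partial_tV=J_\pi'(t)$ whenever $\partial_tV$ exists. \qed

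\subsection{The Saddle Inequality: Proof of Lemma \ref{lem:saddle}}

Shrinking $f$ and $g$ toward the midpoints of $Q_1$ and $Q_2$ changes both sides continuously. So we may assume that $B$ is $C^2$, and satisfies the hypotheses, on a neighborhood of the rectangle. By the AM-GM inequality,
\begin{equation}\label{eq:amgm}
-B_{11}x^2+B_{22}y^2\ge|xy|\qquad\text{for all }x,y\in\R .
\end{equation}

\paragraph{Stale Data.} For two points of the rectangle, let $\delta$ denote the difference of a quantity between them. Integrate along the segment that joins them. The terms in $B_{12}$ cancel, so
\begin{equation}\label{eq:twopoint}
-\delta B_1\,\delta u+\delta B_2\,\delta v=\int_0^1\big(-B_{11}(\delta u)^2+B_{22}(\delta v)^2\big)\ge|\delta u\,\delta v| .
\end{equation}
Fix $h>0$ and let $L_h=(P_h-\Id)/h$. This operator is bounded, and it generates a self-adjoint Markov semigroup. Writing $\delta a=a(X_h)-a(X_0)$, reversibility gives
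\[
-\langle a,L_ha'\rangle_\nu=\frac1{2h}\,\E[\delta a\,\delta a'] .
\]
Let $F_s=e^{sL_h}f$ and $G_s=e^{(t-s)L_h}g$. These are smooth curves in $L^\infty(\nu)$ with values in $Q_1$ and $Q_2$. For $\Psi(s)=\int B(F_s,G_s)\,d\nu$, inequality \eqref{eq:twopoint} gives
\begin{align*}
\Psi'(s)&=\langle B_1,L_hF_s\rangle_\nu-\langle B_2,L_hG_s\rangle_\nu
=\frac1{2h}\,\E[-\delta B_1\,\delta F_s+\delta B_2\,\delta G_s]\\
&\ge\frac1{2h}\,\E|\delta F_s\,\delta G_s|\ge|\langle G_s,L_hF_s\rangle_\nu|=|\langle g,L_he^{tL_h}f\rangle_\nu| .
\end{align*}
The last expression does not depend on $s$. Integrating over $[0,t]$,
\[
t\,|\langle g,L_he^{tL_h}f\rangle_\nu|\le\int B(e^{tL_h}f,g)\,d\nu-\int B(f,e^{tL_h}g)\,d\nu .
\]
At a point $\lambda$ of the spectrum of $-L$, the operator $-L_h$ acts as $\lambda_h=(1-e^{-h\lambda})/h$. As $h\to0$, the multipliers $e^{-t\lambda_h}$ and $\lambda_he^{-t\lambda_h}$ converge boundedly. So $e^{tL_h}\to P_t$ and $L_he^{tL_h}\to LP_t$ strongly. Since $B$ is Lipschitz and $K=K^*=P_t$, the lemma follows.

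\paragraph{Noisy Data.} By mollification we may assume that $g$ is smooth, with bounded derivatives of every order. Let $G_s(y)=\E\,g(y+\sqrt{t-s}\,Z)$, so that $\partial_sG_s=-\frac12\Delta G_s$ and $G_0=K^*g$. For $s$ in compact subsets of $(0,t]$, all spatial derivatives of $F_s$ and $G_s$ are bounded, and $\rho_s$ and its derivatives decay exponentially. This justifies the integrations by parts below. Expectations are taken at $Y_s$.

Put $\Gamma(s)=\E[\nabla F_s\cdot\nabla G_s]$, so that $\cD(f,g)=\Gamma(t)/2$. Differentiating \eqref{eq:pde} in $y$ shows that, coordinate by coordinate,
\[
\partial_s(\rho_s\nabla F_s)=\tfrac12\Delta(\rho_s\nabla F_s)+\rho_s(\nabla^2\log\rho_s)\nabla F_s .
\]
Pair this with $\partial_s\nabla G_s=-\frac12\Delta\nabla G_s$. The Laplacians cancel, which leaves $\Gamma'(s)=\E[\nabla G_s^\top(\nabla^2\log\rho_s)\nabla F_s]$. By \eqref{eq:post}, $(s\Gamma)'=\E[\nabla G_s^\top C_s\nabla F_s]$. Also by \eqref{eq:post}, $|\nabla F_s|\le\|f\|_\infty/\sqrt s$, so $s\Gamma(s)\to0$ as $s\to0$. We obtain the identity
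\begin{equation}\label{eq:cov}
t\,\cD(f,g)=\frac12\int_0^t\E[\nabla G_s^\top C_s\nabla F_s]\,ds .
\end{equation}

Now let $\Psi(s)=\E\,B(F_s,G_s)$. Moving the Laplacian from $\rho_s$ onto $B(F_s,G_s)$ and using the chain rule,
\begin{align*}
\Psi'(s)&=\E\big[\tfrac12\Delta\big(B(F_s,G_s)\big)+B_1\partial_sF_s+B_2\partial_sG_s\big]\\
&=\E\big[B_1A_s+\tfrac12B_{11}|\nabla F_s|^2+B_{12}\nabla F_s\cdot\nabla G_s+\tfrac12B_{22}|\nabla G_s|^2\big].
\end{align*}
Integration by parts gives $\E[B_1A_s]=-\E[B_{11}|\nabla F_s|^2+B_{12}\nabla F_s\cdot\nabla G_s]$. By \eqref{eq:amgm} and $\|C_s\|\le1$,
\[
\Psi'(s)=\tfrac12\E\big[-B_{11}|\nabla F_s|^2+B_{22}|\nabla G_s|^2\big]\ge\tfrac12\E\big[|\nabla F_s|\,|\nabla G_s|\big]\ge\tfrac12\big|\E[\nabla G_s^\top C_s\nabla F_s]\big| .
\]
With \eqref{eq:cov}, this yields $t|\cD(f,g)|\le\Psi(t)-\Psi(0+)$, where $\Psi(t)=\E B(Kf,g)$.

To identify $\Psi(0+)$, realize $Y_s=X+W_s$ with $W$ a Brownian motion. By the Markov property, $F_s(Y_s)=\E[f(X)\mid Y_r,\ r\ge s]$. This tends to $f(X)$ as $s\to0$ by martingale convergence. Also $G_s(Y_s)\to G_0(X)$. Hence $\Psi(0+)=\E B(f,K^*g)$. \qed

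\subsection{Sharpness of Theorem \ref{thm:real}}\label{app:sharpreal}

Let $w=X$ have the standard exponential law. In both examples below, the score $M(y)$ is increasing in the record, so the planner treats $\{Y_t>y_0\}$. If $\rho$ is the density of $Y_t$, then
\[
\MVP=-\frac t2\int_{y_0}^\infty(\rho M')'\,dy=\frac t2\,\rho(y_0)M'(y_0).
\]
Fix $k>0$.

For noisy data, $\rho(y)=e^{t/2-y}\Phi((y-t)/\sqrt t)$, and the posterior is $\mathcal N(y-t,t)$ truncated to $[0,\infty)$. Take $y_0=t+k\sqrt t$. Then $\alpha e^{y_0-t/2}\in[\Phi(k),1]$, so $\rho(y_0)\ge\Phi(k)\alpha$. By \eqref{eq:post}, $\sigma^2\le t$, and $M'(y_0)$ is the variance of a standard normal truncated to $[-k,\infty)$.

For stale data, let $X_s$ be Brownian motion with drift $-1/2$, reflected at $0$, and let $Y_t=X_{-t}$. Its generator is $u\mapsto(\rho u')'/(2\rho)$ with $\rho(y)=e^{-y}$. Take $y_0=t/2+k\sqrt t$, so that $\alpha=\rho(y_0)=e^{-y_0}$. By Skorokhod's reflection formula, $M'(y)$ is the probability that the process started at $y$ avoids $0$ up to time $t$. Hence $M'(y_0)\ge2\Phi(k)-1$. The same formula gives $0\le M'\le1$ at every horizon, so It\^o's isometry yields $\sigma^2\le t$.

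In both cases $\MVP\ge c_k\,\alpha t/2$, where $c_k\to1$ as $k\to\infty$. For fixed $k$ and $t\to\infty$, we have $\log(1/\alpha)\sim t/2$, so the bound in the theorem is at most $(1+o(1))\alpha t/2$. \qed

\subsection{Probit Models: Sharpness of the Bounds in Section \ref{sec:bounded}}\label{app:sharpprobit}

Let $X,Y$ be jointly standard normal with correlation $\gamma=\gamma(t)$, and let $w=\mathbf 1\{X>c\}$. Put $z=\Phi^{-1}(1-\alpha)$ and $\bar\gamma=\sqrt{1-\gamma^2}$. The score is $\Phi((\gamma Y-c)/\bar\gamma)$, so $\tau=\Phi((\gamma z-c)/\bar\gamma)$ and $V=\Pr[X>c,\,Y>z]$. The derivative of this probability in $\gamma$ is the joint density at $(c,z)$; see \cite[Appendix B]{Per24}. That is, $\partial_\gamma V=\phi(z)I(\tau)/\bar\gamma$.

Precision decreases continuously and strictly from $1$ to $0$ as $c$ increases. So we can choose $c=c(z)$, continuous in $z$, to hold it at the given value. Let $z\to\infty$. The score is Lipschitz in $Y$, uniformly in $c$, and $\E[Y-z\mid Y>z]\to0$. Hence $\tau\to\pre$ and $c=\gamma z+O(1)$. Since $\phi(z)\sim\alpha z$, $b=1-\Phi(c)$ and $I(b)=\phi(c)$,
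\[
\MVP\sim\frac{t|\gamma'(t)|}{\bar\gamma}\,\alpha z\,I(\pre),\qquad\Lambda\sim\log\frac1\rec\sim\frac{z^2-c^2}2\sim\frac{\bar\gamma^2z^2}2 .
\]
The ratio in Theorem \ref{thm:probit} therefore tends to $2t|\gamma'(t)|/(1-\gamma^2)$. This equals $t/\sinh t$ for $\gamma=e^{-t}$, and $(1+t)^{-1/2}$ for $\gamma=(1+t)^{-1/2}$. By continuity, every large value of $\Lambda$ occurs in this family.

In the same family, the ratio of the two sides in Theorem \ref{thm:pr} tends to
\[
\theta(t)\,\frac{I(\pre)}{\pre\sqrt{2\log(1/\pre)}} .
\]
This tends to $1$ as $t\to0$ and $\pre\to0$.

For Corollary \ref{cor:par}, take $t=1$ and $\pre=1/2$. The probit base rate tends to $0$. So for small $\alpha$ there is $b_0\in(0,b)$ such that $b_0+(1-b_0)w$ has mean $b$. For this outcome, the cutoff is at most $1$ and $\MVP$ has order $\alpha\sqrt{\log(1/\alpha)}$. \qed

\section{Supporting Arguments for Feature Collection}\label{app:features}

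\subsection{Upper Bounds: Proof of Theorem \ref{thm:features}}

Let $\cF_S=\sigma(X_0,X_S)$ and $F_S=\E[w\mid\cF_S]$, and let $\pi_S$ be an optimal policy for $S$. For a quantity indexed by sets, write $\delta_iU_S=U_{S\cup i}-U_S$. We repeatedly use $\E[\delta_iF_S\mid\cF_S]=0$.

For $q\in[p,1]$, draw $T\subseteq S$ independently of the unit, as follows. Each index independently lies in $T$, in $S\setminus T$, or outside $S$, with probabilities $p$, $q-p$ and $1-q$. Let $\E_i$ and $\E_{ij}$ denote expectation over the unit and the sets when the named indices are left out of both sets. With $r=p/q$, define
\[
G_S=\sum_{T\subseteq S}r^{|T|}(1-r)^{|S\setminus T|}\,\pi_T,\qquad A(q)=\sum_i\E_i[\delta_i\pi_T\,\delta_iF_S].
\]
Thus $G_S$ is the average of $\pi_T$ over $T$ given $S$, and it is $\cF_S$-measurable. For $i\notin S$, $\delta_iG_S$ is $r$ times the average of $\delta_i\pi_T$. It follows that
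\begin{equation}\label{eq:G}
\sum_i\E_i[\delta_iG_S\,\delta_iF_S]=\frac pqA(q),\qquad q\,\partial_qG_S=-\sum_{i\in S}(G_S-G_{S\setminus i}).
\end{equation}

\paragraph{The Marginal Value.} The policy $\E[\pi_{T\cup i}\mid\cF_T]$ is feasible for $T$ and has value $\E[\pi_{T\cup i}F_T]$. So
\[
V(\alpha,T\cup i)-V(\alpha,T)\le\E[\pi_{T\cup i}\,\delta_iF_T]=\E[\delta_i\pi_T\,\delta_iF_T].
\]
Averaging over $T$ and summing over $i$ gives $0\le\partial_pV\le A(p)$. Hence
\begin{equation}\label{eq:mvpA}
\MVP\le tp\,A(p).
\end{equation}
The rest of the proof does not use optimality. We may therefore assume that $w$ and all $\pi_T$ are bounded away from $0$. Otherwise, apply $u\mapsto\epsilon+(1-\epsilon)u$ to them and let $\epsilon\to0$, reading $\alpha$, $b$ and $V$ as $\E\pi_T$, $\E w$ and $\E[w\pi_T]$.

\paragraph{The Entropy Along the Interpolation.} Let $B(u,v)=uv\log(v/u)=v\eta(u)-u\eta(v)$, and put $\Psi(q)=\E B(F_S,G_S)$ and $H(q)=-\Psi'(q)$. Abbreviate $F=F_S$ and $F_i=F_{S\cup i}$, and likewise for $G$. Both the law of $S$ and the function $G_S$ depend on $q$. By \eqref{eq:G},
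\[
\Psi'(q)=\sum_i\E_i\big[B(F_i,G_i)-B(F,G)-B_2(F_i,G_i)(G_i-G)\big].
\]
Here $B_2(u,v)=u\log(v/u)+u$, and $\E_iB(F,G)=\E_i[F_iG\log(G/F)]$. Therefore
\begin{equation}\label{eq:H}
H(q)=\sum_i\E_i\Big[F_iG\log\frac{F_iG}{FG_i}+F_i(G_i-G)\Big].
\end{equation}
The inequality $x\log(x/y)\ge x-y$ now gives
\begin{equation}\label{eq:HA}
H(q)\ge\sum_i\E_i[G_i(F_i-F)]=\sum_i\E_i[\delta_iG_S\,\delta_iF_S]=\frac pqA(q).
\end{equation}
At the endpoints, Jensen's inequality gives $\Psi(p)\le\E[\pi_T\,\eta(F_T)]\le\alpha\eta(V/\alpha)$ and $-\Psi(1)\le\E[F_{[d]}\,\eta(G_{[d]})]\le b\eta(V/b)$. So
\begin{equation}\label{eq:budget}
\int_p^1H(q)\,dq\le V\log\frac{\alpha b}{V^2}.
\end{equation}

\paragraph{The Drift of $A$.} Raising $q$ moves indices from outside $S$ into $S\setminus T$. Hence
\[
A'(q)=\sum_{i\ne j}\E_{ij}\big[\delta_i\pi_T\,(\delta_iF_{S\cup j}-\delta_iF_S)\big].
\]
We have $\delta_iF_{S\cup j}-\delta_iF_S=\delta_jF_{S\cup i}-\delta_jF_S$. The term $\delta_jF_{S\cup i}$ contributes nothing, because $\delta_i\pi_T$ is $\cF_{S\cup i}$-measurable. So for $q<1$,
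\begin{equation}\label{eq:drift}
pA'(q)=-q\sum_{i\ne j}\E_{ij}[\delta_iG_S\,\delta_jF_S]=-\frac q{(1-q)^2}\,\E\sum_{i,j\notin S,\ i\ne j}\delta_iG_S\,\delta_jF_S .
\end{equation}
Since $t=\log(1/p)$, integration by parts gives
\begin{equation}\label{eq:parts}
tp\,A(p)=\int_p^1\frac pqA(q)\,dq-\int_p^1pA'(q)\log\frac1q\,dq .
\end{equation}

\paragraph{Independent Features.} Given $\cF_S$, the quantity $\delta_iG_S$ is a function of $X_i$, and $\delta_jF_S$ is a mean-zero function of $X_j$. Under independence, \eqref{eq:drift} therefore vanishes. Combining \eqref{eq:mvpA}, \eqref{eq:parts}, \eqref{eq:HA} and \eqref{eq:budget} yields $\MVP\le V\log(\alpha b/V^2)$. This is the first bound.

\paragraph{Dependent Features.} Replace $w$ by $(1+w)/2$. This halves $\MVP$ and puts every $F_S$ in $[1/2,1]$. Now $V\in[\alpha/2,\alpha]$, so the right side of \eqref{eq:budget} is at most $\alpha\log(4/\alpha)$.

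Let $\psi(u)=u-1-\log u$. Since $\E_i[G(F_i-F)]=0$, we can write \eqref{eq:H} as $H=\sum_i\E_i[a_i+e_i]$, where
\[
a_i=F_iG\,\psi(G_i/G)\ge\tfrac12G\,\psi(G_i/G),\qquad
e_i=G\Big(F_i\log\frac{F_i}F-F_i+F\Big)\ge\tfrac12G(F_i-F)^2 .
\]
We have $\psi(u)\ge(u-1)^2/(2\max\{1,u\})$. Let $|x|\le1/2$. If $u\le2$, then $|u-1||x|\le(u-1)^2/4+x^2\le\psi(u)+x^2$. If $u\ge2$, then $|u-1||x|\le2\psi(u)$. Taking $u=G_i/G$ and $x=F_j-F$ gives the pointwise bound
\[
|\delta_iG_S\,\delta_jF_S|\le4(a_i+e_j).
\]

Condition on $S$ and $\cF_S$, and let $\mu_i$ and $\mu_{ij}$ be the conditional laws of $X_i$ and $(X_i,X_j)$. Since $\delta_jF_S$ has mean zero, the conditional mean of $\delta_iG_S\,\delta_jF_S$ is its integral against $\mu_{ij}-\mu_i\otimes\mu_j$. The first marginal of the measure $|\mu_{ij}-\mu_i\otimes\mu_j|$ has density $2d_{\mathrm{TV}}(\mathrm{Law}(X_j\mid\cF_S,X_i),\mu_j)$ with respect to $\mu_i$. The sum of these densities over $j$ is at most $2\kappa$. The same holds for the second marginals, summed over $i$. Therefore
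\[
\Big|\E\sum_{i,j\notin S,\ i\ne j}\delta_iG_S\,\delta_jF_S\Big|\le8\kappa\,\E\sum_{i\notin S}(a_i+e_i)=8\kappa(1-q)H(q).
\]
By \eqref{eq:drift} and $q\log(1/q)\le1-q$, we get $p|A'(q)|\log(1/q)\le8\kappa H(q)$. Then \eqref{eq:parts} and \eqref{eq:HA} give
\[
tp\,A(p)\le(1+8\kappa)\int_p^1H(q)\,dq\le(1+8\kappa)\,\alpha\log(4/\alpha).
\]
Using \eqref{eq:mvpA} and undoing the halving proves the second bound. \qed

\subsection{Sharpness and Proof of Corollary \ref{cor:features}}

Under independence, Theorem \ref{thm:features} gives
\[
\MVP\le\alpha\,\pre\Big(\log\frac b\alpha+2\log\frac1\pre\Big)\le\alpha\Big(\log\frac b\alpha+\frac2e\Big)\le\alpha\log\frac{eb}\alpha .
\]
With \eqref{eq:tau}, this proves the lower bound on $\PAR$.

For the matching example, let $X_0$ be uniform on $[N]$. Take $N$ blocks of $k$ features, all independent and uniform on $\R/\mathbb Z$. Let $w=1$ if the sum of the features in block $X_0$ lies in $[0,b)$, and let $w=0$ otherwise. Suppose $S$ contains a fraction $\varphi$ of the blocks in full. Then the score equals $1$, $b$ or $0$, with probabilities $b\varphi$, $1-\varphi$ and $(1-b)\varphi$. For $\alpha<b$ it follows that
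\[
V(\alpha,S)=b\alpha+(1-b)\,m(\varphi),\qquad m(\varphi)=\min\{\alpha,b\varphi\}.
\]
Under $S_p$ we have $N\varphi\sim\mathrm{Bin}(N,x)$ with $x=p^k$. Assume $bp^k<\alpha$, and let $\zeta\sim\mathrm{Bin}(N-1,x)$. By the law of large numbers,
\[
\frac d{dx}\E\,m(\varphi)=N\,\E\Big[m\Big(\frac{\zeta+1}N\Big)-m\Big(\frac\zeta N\Big)\Big]\longrightarrow b\qquad\text{as }N\to\infty .
\]
So, as $N\to\infty$,
\[
V\to b\alpha+(1-b)bp^k,\qquad\tau\to b,\qquad\MVP\to(1-b)\,bp^k\,kt .
\]

For the corollary, take the least $k$ with $bp^k<\alpha$. Then $bp^k\ge p\alpha$ and $kt>\log(b/\alpha)$. This gives the upper bound on $\PAR$ for large $N$.

For the constant in Theorem \ref{thm:features}, fix $k$ and let $\alpha\downarrow bp^k$ after taking $N\to\infty$. Then $\pre\to1$ and $\rec\to p^k$, so the bound in the theorem tends to $bp^k\,kt$. The ratio of $\MVP$ to the bound tends to $1-b$, and $b$ can be taken arbitrarily small. \qed

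\end{document}
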